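# Monotone Geometric Flows as Control Problems With $\mathbb L^\infty$ Cost and Compound Poisson Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which evolutions arise when an essential supremum is minimized under compound Poisson dynamics with $\ell$-Lipschitz drift and non-expansive jumps. Each admissible control takes its values in a compact part of a $\sigma$-compact set. We consider strongly continuous families of operators on Lipschitz functions growing linearly to $+\infty$. Such a family is the value of a problem of this type if and only if it is a monotone semigroup, commutes with non-decreasing changes of the dependent variable, and multiplies Lipschitz constants by at most $e^{\ell t}$. No convexity or locality is assumed.

For motion by a monotone, translation invariant and continuous curvature $\kappa$, possibly nonlocal, the system is explicit. The controller picks a smooth compact set with the current position on its boundary, drifts along the normal with speed $\kappa$, and jumps to a uniform point of the set at Poisson times. This gives exact one-player representations, and formulations through occupation measures, for the fractional mean curvature flow and the Gauss curvature flow, among others.

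**Key words.** essential supremum; jump dynamics; stochastic target; level set equation; nonlocal curvature; occupation measures.

**MSC 2020.** 93E20; 53E10; 49L25; 60J76.

## 1 Introduction

Let a controller choose, at each instant, the hyperplane in which a Brownian motion $X$ runs. Then the sublevel sets of $\inf\operatorname{ess\,sup}\phi(X_t)$ move by mean curvature. This representation is due to Buckdahn, Cardaliaguet and Quincampoix [6] and to Soner and Touzi [19, 20]. It is exact and involves a single player. Its scope is limited by the generator of a diffusion: the resulting Hamiltonians are local, and concave in the Hessian. The Gauss, affine and fractional curvature flows are not of this form.

For such motions one uses limits of discrete two-person games, as in Kohn and Serfaty [16] and Imbert and Serfaty [13]. One can also use limits of inf-sup schemes [7], which go back to Matheron's formula for increasing operators [18]. Exact control formulas are known for some first-order nonlocal equations [15].

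**Mathematical Context.** Goreac, Li and Wang [11] study $\mathbb L^\infty$ costs for the dynamics

$$dX_s=f(X_s,u_s)\,ds+\int g(X_{s-},u_s,y)\,N(ds,dy),\tag{1}$$

where $N$ is a Poisson measure of finite intensity. They use occupation measures and the $\mathbb L^q$ approximation of Barron and Ishii [4]. Assuming that $x\mapsto x+g(x,u,y)$ is $1$-Lipschitz, they arrive at the Hamiltonian

$$H(\psi,x,r,p)=\inf\big\{\langle p,f(x,u)\rangle:\ \psi(x+g(x,u,y))\le r\ \text{ for a.e. }y\big\}.\tag{2}$$

Related constraints appear in the target problems with jumps of Bouchard [5].

The Hamiltonian (2) looks like a first-order, concave one. However, its constraint asks whether a given shape fits inside a sublevel set of $\psi$, and shapes detect curvature. We show that (1) generates every geometric flow with Lipschitz propagation, in the sense of Definition 1 below.

### 1.1 Main Research Objectives and Structure of the Paper

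**Theoretical Objectives**

We study the operators

$$V_t\phi(x):=\inf_{u\in\mathcal U}\ \operatorname{ess\,sup}\ \phi\big(X^{x,u}_t\big).\tag{3}$$

The control set is an increasing union of compact sets $U_k$. As in Krylov [17], each admissible control takes its values in one of them. The contributions are the following.

1. Theorem 5 characterizes the strongly continuous families of the form (3). They are the monotone, contrast invariant semigroups that satisfy a Lipschitz estimate. Thus the non-expansiveness assumption of [11] has an exact converse.
2. Each such semigroup can be written through $\mathbb L^q$ problems and through linear constraints on measures, however nonconvex its equation may be.
3. For the representing systems, the discounted running maximum considered in [11] solves the obstacle problem for the flow (Corollary 9).

The axioms are of the type introduced by Alvarez, Guichard, Lions and Morel [1], without their regularity and locality axioms.

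**Model Objectives**

In Theorem 5 the system is built from the semigroup. For the curvatures of Chambolle, Morini and Ponsiglione [9], we give a system that only involves the curvature of smooth sets (Theorem 11). To our knowledge, this is the first exact stochastic representation of the fractional mean curvature flow. The idea of letting a player choose a hypersurface comes from [13]. Here there is no opponent and no small parameter, and the jump intensity is an arbitrary fixed number.

**Structure of the paper**

Section 2 presents the explicit model. Section 3 introduces the generic dynamics, the flows and the linear constraints. Section 4 proves the characterization, and Section 5 returns to the model. Two standard proofs are placed in the Appendix.

### 1.2 Notations

- $B_r(x)$ is the closed ball in $\mathbb R^m$, $B_r=B_r(0)$, and $d_A$ is the distance to a set $A$. Non-empty compact sets carry the Hausdorff metric $\|d_A-d_{A'}\|_0$.
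- $\|\cdot\|_0$ is the supremum norm and $[\cdot]_1$ is the Lipschitz constant.
- $\mathcal X$ is the set of Lipschitz functions $\phi:\mathbb R^m\to\mathbb R$ with $\liminf_{|x|\to\infty}\phi(x)/|x|>0$.
- The numbers $\lambda>0$ and $\ell\ge0$ are fixed. $N$ is a Poisson measure on $\mathbb R_+\times[0,1]$ with compensator $\lambda\,ds\,dy$, on its canonical space.
- For compact sets $A$ of positive volume, we fix Borel maps $\xi(A,y)\in A$ and $\zeta(y)\in B_1$. Under $dy$, they are independent and uniformly distributed on $A$ and $B_1$.
- A compact subset of a product of metric spaces contains the graph of a Borel map defined on its first projection (Kuratowski and Ryll-Nardzewski). We call such a map a *Borel selection*.

## 2 A Controlled Jump Model for Motions by Curvature

### 2.1 Curvatures

Let $\mathfrak C$ be the class of closures of open sets with compact $C^2$ boundary. The outer normal of $E\in\mathfrak C$ is $\nu_E$. Following [9], a *curvature* is a real number $\kappa(x,E)$, given for $E\in\mathfrak C$ and $x\in\partial E$, subject to the following.

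**Assumption 2.1.**

1. If $E\subset F$ and $x\in\partial E\cap\partial F$, then $\kappa(x,F)\le\kappa(x,E)$.
2. $\kappa(x+z,E+z)=\kappa(x,E)$ for all $z\in\mathbb R^m$.
3. $\kappa(x_n,E_n)\to\kappa(x,E)$ whenever $x_n\to x$ and $E_n\to E$ with $C^2$ convergence of the boundaries.

Examples are the mean curvature, the product of the positive parts of the principal curvatures (Gauss flow), and the cube root of the curvature in the plane (affine flow). A nonlocal example is the fractional curvature

$$\kappa(x,E)=\mathrm{p.v.}\int\frac{\mathbf 1_{E^c}(z)-\mathbf 1_E(z)}{|x-z|^{m+\alpha}}\,dz,\qquad 0<\alpha<1 .$$

The sublevel sets of $w$ move with outer normal velocity $-\kappa$ when

$$\partial_tw=|\nabla w|\,\kappa\big(x,\{w(t,\cdot)\le w(t,x)\}\big).\tag{4}$$

### 2.2 The Reference Mathematical Model

A control value is a smooth compact set with the origin on its boundary. More precisely, $U_k$ consists of the sets $A=\{\chi\le0\}$, where

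$$\|\chi\|_{C^{2,1}(\mathbb R^m)}\le k,\qquad \chi(0)=0,\qquad |\chi|+|\nabla\chi|\ge\tfrac1k,\qquad \chi\ge\tfrac1k\ \text{ outside }B_k .$$

By the Arzelà–Ascoli and implicit function theorems, $U_k$ is compact, and convergence in $U_k$ implies $C^2$ convergence of the boundaries. The dynamics are

$$dX_s=\kappa(0,A_s)\,\nu_{A_s}(0)\,ds+\int_0^1\xi(A_s,y)\,N(ds,dy).\tag{5}$$

To see why (5) is related to (4), let $\psi$ be smooth. Suppose that $G=\{\psi\le\psi(x)\}$ is compact and that $\nabla\psi\neq0$ on $\{\psi=\psi(x)\}$. With $r=\psi(x)$, the constraint in (2) reads $x+A\subset G$. It forces $\nu_A(0)=\nu_G(x)$ and $\kappa(0,A)\ge\kappa(x,G)$, with equality for $A=G-x$. Hence

$$H\big(\psi,x,\psi(x),\nabla\psi(x)\big)=|\nabla\psi(x)|\,\kappa(x,G).$$

## 3 $\mathbb L^\infty$ Control of Jump Dynamics

### 3.1 Generic Dynamics

**Assumption 3.1.**

1. The control set is a metric space $U=\bigcup_kU_k$, where the $U_k$ are compact and increasing.
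2. The drift $f$ is continuous on each $\mathbb R^m\times U_k$ and $\ell$-Lipschitz in $x$.
3. The coefficient $g$ is Borel, $g(0,\cdot,\cdot)$ is bounded on each $U_k\times[0,1]$, and $x\mapsto x+g(x,u,y)$ is $1$-Lipschitz.
4. The law $Q(x,u,\cdot)$ of $x+g(x,u,y)$ under $dy$ is weakly continuous on each $\mathbb R^m\times U_k$.

Compared with [11], the coefficients may grow linearly in $x$, and the jumps depend continuously on the control only in law. The model (5) satisfies Assumption 3.1 with $\ell=0$.

We write $A(x,u)$ for the support of $Q(x,u,\cdot)$, which is compact. The class $\mathcal U_k$ consists of the predictable $U_k$-valued processes, and $\mathcal U=\bigcup_k\mathcal U_k$. For $u\in\mathcal U$, equation (1) has a unique solution $X^{x,u}$, and

$$|X^{x,u}_t-X^{x',u}_t|\le e^{\ell t}|x-x'|.\tag{6}$$

We denote by $H_k$ the Hamiltonian (2) with $u$ restricted to $U_k$. By convention, $\inf\emptyset=+\infty$.

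### 3.2 Geometric Flows and Some Basic Estimates

**Definition 1.** A family $(T_t)_{t\ge0}$ of maps $\mathcal X\to\mathcal X$ is *strongly continuous* if $T_0$ is the identity and $\|T_t\phi-\phi\|_0\to0$ as $t\to0$, for every $\phi\in\mathcal X$. It is a *geometric flow of rate $\ell$* if, in addition,

- (G1) $T_{t+s}=T_tT_s$;
- (G2) $\phi\le\psi$ implies $T_t\phi\le T_t\psi$;
- (G3) $T_t(\theta\circ\phi)=\theta\circ T_t\phi$ for every non-decreasing Lipschitz $\theta$ with $\liminf_{r\to+\infty}\theta(r)/r>0$;
- (G4) $[T_t\phi]_1\le e^{\ell t}[\phi]_1$.

If $T_t$ commutes with translations, then (G2) and (G3) imply (G4) with $\ell=0$. The definition therefore covers the usual well-posed, translation invariant level set equations. These include crystalline motion [8] and mean curvature motion in higher codimension [2].

The next two results are proved in the Appendix.

**Proposition 2.** *Let Assumption 3.1 hold. If the operators (3) map $\mathcal X$ into itself, then they satisfy (G1)–(G4).*

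**Lemma 3.** *Let $(T_t)$ be a geometric flow of rate $\ell$. Let $\phi,\psi\in\mathcal X$, and let $A,K$ be non-empty compact sets.*

1. *We have $\|T_t\phi-T_t\psi\|_0\le\|\phi-\psi\|_0$. On bounded time intervals, $(t,x)\mapsto T_t\phi(x)$ is uniformly continuous and $T_t\phi-\phi$ is bounded.*
2. *We have $T_td_A\ge0$. If $\phi\le c$ on $A$, then $T_t\phi\le c+[\phi]_1T_td_A$. If $\phi\le c+\mu d_A^2$ with $\mu>0$, then $T_t\phi\le c+\mu(T_td_A)^2$.*
3. *If $T_t\phi(x)\le c$, then $E=\{\phi\le c\}$ is non-empty and $T_td_E(x)=0$.*
4. *If $A+B_r\subset K$, then for all $x,y$,*
$$T_td_K(x)\le\big(T_td_A(y)+e^{\ell t}|x-y|-r\big)^+ .$$

### 3.3 Linear Formulations

The generator of (1) is

$$\mathcal L^u\psi(x)=\langle f(x,u),\nabla\psi(x)\rangle+\lambda\int[\psi(x')-\psi(x)]\,Q(x,u,dx').$$

Let $\gamma_1$ be a finite non-negative measure on $[0,t]\times\mathbb R^m\times U_k$, and let $\gamma_2$ be a probability measure on $\mathbb R^m$. We write $(\gamma_1,\gamma_2)\in\Theta_k(t,x)$ if

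$$\int\psi(t,\cdot)\,d\gamma_2=\psi(0,x)+\int(\partial_s\psi+\mathcal L^u\psi)\,d\gamma_1\tag{7}$$

for every $\psi\in C^1([0,t]\times\mathbb R^m)$ whose spatial gradient has compact support. By Itô's formula, the expected occupation measure of a control $u\in\mathcal U_k$ and the law of $X_t^{x,u}$ form such a pair.

The following lemma turns a strict inequality for $H_k$ on a single level set into a bound that is uniform over $\Theta_k$.

**Lemma 4.** *Let Assumption 3.1 hold, and let $I$ be a compact interval containing $[0,t_0]$ in its interior. Let $w$ be locally Lipschitz on $I\times\mathbb R^m$, with $\{|w|\le a\}$ compact for some $a>0$. Suppose that*

$$\alpha<H_k\big(w(t,\cdot),x,0,p\big)\tag{8}$$

*whenever $w(t,x)=0$ and $(\alpha,p)$ is a limit of $(\partial_tw,\nabla w)$ along differentiability points tending to $(t,x)$. If $w(t_0,x_0)>0$, then*

$$\inf\big\{\gamma_2(\{w(0,\cdot)>0\}):\ (\gamma_1,\gamma_2)\in\Theta_k(t_0,x_0)\big\}>0 .$$

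**Proof.** Take a non-decreasing $\theta\in C^1(\mathbb R)$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[a,\infty)$. The function $\theta\circ w$ is Lipschitz. Set

$$J=\int\theta(w(t,x'))\,Q(x,u,dx')\ge0,\qquad \Delta=\langle f(x,u),\nabla w\rangle-\partial_tw .$$

The function $J$ is continuous in $(t,x,u)$. We claim that, for some $C\geq0$,

$$\theta'(w)\,\Delta+\lambda J+C\,\theta(w)\ge0\tag{9}$$

at all differentiability points of $w$ and for all $u\in U_k$.

Otherwise, (9) fails for $C=n$ at some $(t_n,x_n,u_n)$. At these points we have $0<w_n<a$, $\Delta_n<0$ and

$$\lambda J_n+n\,\theta(w_n)\le\theta'(w_n)|\Delta_n| .$$

Along a subsequence, the points converge to some $(t,x,u)$ and the gradients converge to some $(\alpha,p)$. The right-hand side is bounded, so $w_n\to0$. Then $\theta'(w_n)\to0$, and so $J_n\to0$. In the limit we have $w(t,x)=0$, $w(t,\cdot)\le0$ on $A(x,u)$, and $\langle f(x,u),p\rangle\le\alpha$. This contradicts (8), and the claim follows.

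By (9), the function

$$\psi_0(s,x)=e^{(C+\lambda)(s-t_0)}\,\theta\big(w(t_0-s,x)\big)$$

satisfies $\partial_s\psi_0+\mathcal L^u\psi_0\ge0$ almost everywhere, for all $u\in U_k$. Let $\psi_\varepsilon$ be its mollification in $(s,x)$ at scale $\varepsilon$. The functions $\psi_0$, $f(\cdot,u)$ and $(s,x)\mapsto\int\psi_0(s,x')Q(x,u,dx')$ are Lipschitz, uniformly in $u$. Hence, on $[0,t_0]\times\mathbb R^m\times U_k$,

$$|\psi_\varepsilon-\psi_0|\le C'\varepsilon,\qquad \partial_s\psi_\varepsilon+\mathcal L^u\psi_\varepsilon\ge-C'\varepsilon .$$

Insert $\psi=\psi_\varepsilon-C'\varepsilon(1+t_0-s)$ in (7). Since $\psi(t_0,\cdot)\le\mathbf 1_{\{w(0,\cdot)>0\}}$, we get

$$\gamma_2(\{w(0,\cdot)>0\})\ge\psi(0,x_0).$$

The right-hand side is positive for small $\varepsilon$. ∎

## 4 Representation of Geometric Flows

### 4.1 Formulation and Main Result

**Theorem 5.** *Let $(T_t)$ be a strongly continuous family of maps $\mathcal X\to\mathcal X$. The following assertions are equivalent.*

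1. *$(T_t)$ is a geometric flow of rate $\ell$.*
2. *There is a system satisfying Assumption 3.1 such that, for all $\phi\in\mathcal X$, $t\ge0$ and $x\in\mathbb R^m$,*
$$T_t\phi(x)=\inf_{u\in\mathcal U}\ \operatorname{ess\,sup}\ \phi(X_t^{x,u}).$$

*In this case the system can be chosen so that, for $\phi\ge0$ and $t>0$,*

$$T_t\phi(x)=\inf_k\ \inf_{(\gamma_1,\gamma_2)\in\Theta_k(t,x)}\|\phi\|_{\mathbb L^\infty(\gamma_2)}=\inf_k\ \sup_{q\ge1}\ \inf_{u\in\mathcal U_k}\big\|\phi(X^{x,u}_t)\big\|_{\mathbb L^q}.\tag{10}$$

*If the flow commutes with translations, then $f$ and $g$ can also be chosen independent of $x$.*

Assertion 2 implies assertion 1 by Proposition 2. For the converse we fix a geometric flow $(T_t)$ and proceed in three steps.

### 4.2 Step 1. The Control System

Let $\mathcal A_k$ be the family of non-empty compact subsets of $B_k$ that are unions of closed balls of radius $1/k$. Its elements have the form $C+B_{1/k}$ with $C$ compact, so $\mathcal A_k$ is compact. If $C_n\to C$, the indicator functions of $C_n+B_{1/k}$ converge outside the null set $\{d_C=1/k\}$. Hence the uniform law on $A$ depends continuously on $A\in\mathcal A_k$.

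A control value consists of a set $A$, a point $z$ of it, and a velocity $-b$ with which the flow of $A$ carries $z$:

$$U_k:=\big\{(z,b,A)\in B_k\times B_k\times\mathcal A_k:\ T_\tau d_A(z-\tau b)\le k\tau^2\ \text{ for }0\le\tau\le 1/k\big\}.\tag{11}$$

These sets increase with $k$, and they are compact by Lemma 3.1. Step 3 shows that they are non-empty for large $k$. For $u=(z,b,A)$ we set

$$f(x,u)=b+\ell(x-z),\qquad x+g(x,u,y)=\xi(A,y)+|x-z|\,\zeta(y).\tag{12}$$

Assumption 3.1 holds, and $A(x,u)=A+B_{|x-z|}$.

Apply Lemma 3.4 with $r=|x-z|$ and $y=z-\tau b$. We have

$$x-\tau f(x,u)-y=(1-\ell\tau)(x-z),\qquad e^{\ell\tau}(1-\ell\tau)\le1 .$$

We obtain, for every $(x,u)$,

$$T_\tau d_{A(x,u)}\big(x-\tau f(x,u)\big)=o(\tau)\qquad(\tau\downarrow0).\tag{13}$$

If the flow commutes with translations, we take $\ell=0$ and use a simpler system. We keep only the triples with $z=0$, and set $f=b$ and $g=\xi(A,y)$. Then $A(x,u)=x+A$, and (13) still holds.

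### 4.3 Step 2. The Lower Bound

**Proposition 6.** *Consider any system satisfying Assumption 3.1 and (13). Let $\phi\in\mathcal X$, $t_0>0$ and $c<T_{t_0}\phi(x_0)$. Then, for every $k$,*

$$\inf\big\{\gamma_2(\{\phi>c\}):\ (\gamma_1,\gamma_2)\in\Theta_k(t_0,x_0)\big\}>0 .$$

**Proof.** Put $v(s,y)=T_s\phi(y)$. For $t\in[0,t_0+1]$, consider the sup-convolution (see [10])

$$v^\delta(t,x)=\max_{s\in[0,t_0+1],\ y\in\mathbb R^m}\Big\{v(s,y)-\frac{e^{2\ell s}|x-y|^2+(t-s)^2}{2\delta}\Big\}.$$

It is Lipschitz. By Lemma 3.1, as $\delta\to0$ we have $v^\delta\to v$ uniformly, and the maximizers $(s,y)$ approach $(t,x)$ uniformly.

Fix $c'$ with $c<c'<v(t_0,x_0)$, and set

$$w(t,x)=v^\delta(t+\eta,x)-\eta t-c',\qquad t\in I=[-\eta/2,\ t_0+\eta/2].$$

Choose $\eta>0$ small, and then $\delta$ small, so that:

- $w(t_0,x_0)>0$;
- $w(0,\cdot)\le\phi-c$;
- all maximizers involved have $s>0$.

The set $\{|w|\le1\}$ is compact. By Lemma 4, it remains to check (8).

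Let $(\alpha,p)$ be a limit of gradients of $w$ at $(t,x)$, and write $t'=t+\eta$. At a differentiability point the gradient is given by any maximizer, and limits of maximizers are maximizers. So there is a maximizer $(s,y)$ for $v^\delta(t',x)$ with

$$\alpha=-\frac{t'-s}{\delta}-\eta,\qquad p=-\frac{e^{2\ell s}(x-y)}{\delta}.$$

Let $u\in U_k$ be such that $v^\delta(t',\cdot)\le\bar v:=v^\delta(t',x)$ on $A=A(x,u)$. Let $0<\tau<s$ and $y'\in\mathbb R^m$. Use $(s-\tau,y')$ as a competitor at the point of $A$ nearest to $y'$. This gives

$$v(s-\tau,y')\le\bar v+\frac{(t'-s+\tau)^2}{2\delta}+\frac{e^{2\ell(s-\tau)}}{2\delta}\,d_A(y')^2 .$$

We apply $T_\tau$ and evaluate at $y$. By (G1) and Lemma 3.2,

$$v(s,y)\le\bar v+\frac{(t'-s+\tau)^2}{2\delta}+\frac{e^{2\ell(s-\tau)}}{2\delta}\big(T_\tau d_A(y)\big)^2 .$$

By (13) and (G4),

$$T_\tau d_A(y)\le e^{\ell\tau}|x-\tau f(x,u)-y|+o(\tau).$$

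Since $(s,y)$ is a maximizer, these two inequalities yield

$$e^{2\ell s}|x-y|^2+(t'-s)^2\le e^{2\ell s}|x-y-\tau f(x,u)|^2+(t'-s+\tau)^2+o(\tau).$$

Divide by $2\delta\tau$ and let $\tau\to0$. We find $\alpha\le\langle p,f(x,u)\rangle-\eta$, which proves (8). ∎

### 4.4 Step 3. The Upper Bound

The controller would like to keep the process in the moving sublevel sets of $T_t\phi$. These sets may move with infinite speed, and parts of them may disappear. We shall replace them by slightly larger sets on which the controls of a single $U_k$ suffice.

For a general flow, even a ball may retreat with infinite initial speed. The first assertion below provides substitutes for balls.

We call *subflow* a compact set $E\subset[t_1,t_2]\times\mathbb R^m$ whose sections have the following property. If $t_1\le s\le s+\tau\le t_2$ and $y\in E_{s+\tau}$, then $E_s\ne\emptyset$ and $T_\tau d_{E_s}(y)=0$. By Lemma 3, the sets $E_s=\{T_{s-t_1}\phi\le c\}$ form a subflow.

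**Lemma 7.** *Let $\varepsilon>0$.*

1. *Every point has a compact neighborhood $D$ of diameter at most $\varepsilon$ with the following property: for some $M$, we have $T_\tau d_D\le M\tau$ on $D$ for all small $\tau$.*
2. *For every subflow $E$ there is $\tau_0>0$ such that $E_{s+\tau}\subset E_s+B_{2\varepsilon}$ whenever $t_1\le s\le s+\tau\le t_2$ and $\tau\le\tau_0$.*

**Proof.** 1. Fix $y$, and put $\psi=|\cdot-y|$ and $\eta=\varepsilon/12$. Choose $s_0>0$ with $\|T_s\psi-\psi\|_0\le\eta$ for $s\le s_0$. The sets $F_s=\{T_s\psi\le\eta\}$, $0\le s\le s_0$, form a subflow, and $y\in F_s\subset B_{2\eta}(y)$. Define

$$D=\bigcup_{0\le s\le s_0}\big(F_s+B_{4\eta s/s_0}\big).$$

This set is compact, and $B_{4\eta}(y)\subset D\subset B_{6\eta}(y)$.

The terms with $s\le s_0/2$ lie in $B_{4\eta}(y)$, which is contained in the term with $s=s_0$. So each $x\in D$ is within $4\eta s/s_0$ of a point of $F_s$, for some $s\ge s_0/2$. For $\tau\le s_0/2$, Lemma 3.4 with $A=F_{s-\tau}$ gives

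$$T_\tau d_D(x)\le\frac{4\eta}{s_0}\big(e^{\ell\tau}s-s+\tau\big)\le M\tau .$$

2. Let all sections of $E$ lie in $B_R$, and let $(y_i)$ be a finite $\varepsilon/2$-net of $B_R$. Put

$$\chi_i=(\varepsilon-|\cdot-y_i|)^++(|\cdot|-R)^+\in\mathcal X .$$

Choose $\tau_0$ so that $\|T_\tau\chi_i-\chi_i\|_0<\varepsilon/2$ for all $i$ and all $\tau\le\tau_0$.

Suppose that $y\in E_{s+\tau}$ and $d_{E_s}(y)>2\varepsilon$. Take $i$ with $|y-y_i|\le\varepsilon/2$. Then $\chi_i=0$ on $E_s$, so $T_\tau\chi_i(y)\le0$ by Lemma 3.2. This contradicts $\chi_i(y)\ge\varepsilon/2$. ∎

**Proposition 8.** *Let $\varepsilon,t_0>0$, let $E\subset[-\varepsilon,t_0]\times\mathbb R^m$ be a subflow, and let $x_0\in E_{t_0}$. The system of Step 1 has a control $u\in\mathcal U$ with the following property. Almost surely, for every $t\in[0,t_0]$ there is $(s,y)\in E$ with*

$$|t-s|\le\varepsilon,\qquad |X^{x_0,u}_{t_0-t}-y|\le3\varepsilon e^{\ell t_0}.$$

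**Proof.** *(a) A family of moving balls.* Cover the spatial projection of $E$ by finitely many sets $D_j$ from Lemma 7.1, with a common constant $M$. Choose $\sigma>0$ such that:

- $2\sigma\le\varepsilon$ and $3M\sigma\le\varepsilon$;
- the conclusions of Lemma 7 hold for $\tau\le2\sigma$.

Let $r:\mathbb R\to[\varepsilon,3\varepsilon]$ be smooth, equal to $3\varepsilon$ on $[-\sigma/2,\sigma/2]$, and equal to $\varepsilon$ outside $(-\sigma,\sigma)$. Put $\Lambda(t)=e^{\ell(t_0-t)}$, so that $\Lambda\ge1$ on $[0,t_0]$.

To each $(s,y)\in E$ we attach balls with a fixed center and a radius $R(t)$. We call $t-s$ their *age* at time $t$.

| Kind | Center | Radius $R(t)$ | Alive at ages | Regular at ages |
|---|---|---|---|---|
| first | $y$ | $\Lambda(t)\,r(t-s)$ | $[-2\sigma,2\sigma]$ | $[-\sigma,\sigma]$ |
| second | any point of a $D_j$ containing $y$ | $\Lambda(t)\,(2\varepsilon-M(t-s))$ | $[0,2\sigma]$ | $[\sigma/2,2\sigma]$ |

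For $t\in[0,t_0]$, let $K_t$ be the union of the balls alive at time $t$. The graph of $t\mapsto K_t$ is compact, so this map is Borel. Each living ball has radius at least $\varepsilon$ and lies in $B_{3\varepsilon\Lambda(t)}(y)$. Moreover, $x_0\in K_{t_0}$. It therefore suffices to keep $X_{t_0-t}$ in $K_t$.

*(b) The regular balls cover $K_t$.* There are three other cases.

- A ball of the first kind of age less than $-\sigma$ has radius $\varepsilon\Lambda(t)$. By Lemma 7.2, its center is within $2\varepsilon$ of $E_t$. So it lies in a ball of the first kind of age $0$.
- A ball of the first kind of age greater than $\sigma$ has radius $\varepsilon\Lambda(t)$. It lies in a ball of the second kind with the same center and the same age.
- A ball of the second kind of age less than $\sigma/2$ lies in the ball of the first kind attached to the same $(s,y)$. The latter has radius $3\varepsilon\Lambda(t)$.

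*(c) Admissible velocities.* Let $x\in K_t$. Choose a ball that is regular at time $t$ and contains $x$, with center $\bar y$. Write $x=\bar y+R(t)e$ with $|e|\le1$, and put

$$\Gamma(\cdot)=\bar y+R(\cdot)\,e .$$

Let $t'\in[0,t]$ with $t'\ge t-\sigma/2$. The ball is alive at time $t'$, so $\Gamma(t')\in K_{t'}$. We claim that

$$T_\tau d_{K_{t'}}\big(\Gamma(t'+\tau)\big)=0\qquad\text{for }0\le\tau\le\sigma .\tag{14}$$

For a ball of the first kind, we have $t'-(s-\tau)\in[-2\sigma,2\sigma]$, and in particular $s-\tau\ge-\varepsilon$. Thus $K_{t'}\supset E_{s-\tau}+B_\rho$, where

$$\rho=\Lambda(t')\,r(t'-s+\tau)=e^{\ell\tau}R(t'+\tau).$$

Since $T_\tau d_{E_{s-\tau}}(\bar y)=0$, Lemma 3.4 gives (14).

For a ball of the second kind, we have $K_{t'}\supset D_j+B_{R(t')}$ and $T_\tau d_{D_j}(\bar y)\le M\tau$. Moreover,

$$0\le e^{\ell\tau}R(t'+\tau)\le R(t')-M\tau .$$

Lemma 3.4 gives (14) again.

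The curves $\Gamma$ are bounded in $C^2$, uniformly over all our choices. By (14), (G4) and Taylor's formula, there is a single $k$ for which we always have

$$\big(\Gamma(t'),\,-\dot\Gamma(t'),\,K_{t'}\big)\in U_k .\tag{15}$$

*(d) The control.* The admissible tuples made of $t$, $x$, a regular ball and $e$ form a compact set. So $\Gamma$ can be chosen as a Borel function of $(t,x)$.

Call *decision times* the jump times of $N$ and the multiples of $\sigma/2$. At a decision time $t_0-t$, with $X_{t_0-t}\in K_t$, select the curve $\Gamma$ associated with $(t,X_{t_0-t})$. At the subsequent times $t_0-t'$, up to and including the next decision time, use the control value (15). This defines a predictable control.

By (12), the process follows $\Gamma$ between decision times. At a jump time $t_0-t'$, its left limit equals $z=\Gamma(t')$, so it lands in $K_{t'}$. There are finitely many decision times in $[0,t_0]$, and induction gives $X_{t_0-t}\in K_t$ for all $t$.

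For the translation invariant system, replace $(z,b,A)$ by $(0,b,A-z)\in U_{2k}$. The trajectory is the same in law and stays in the same sets. ∎

**Proof of Theorem 5.** Fix $\phi\in\mathcal X$, $t_0>0$ and $x_0$. Put $c=T_{t_0+\varepsilon}\phi(x_0)$, and apply Proposition 8 to the subflow $E_s=\{T_{s+\varepsilon}\phi\le c\}$. Taking $t=0$ in its conclusion, we get

$$V_{t_0}\phi(x_0)\le T_{t_0+\varepsilon}\phi(x_0)+\sup_{s\le2\varepsilon}\|T_s\phi-\phi\|_0+3\varepsilon e^{\ell t_0}[\phi]_1 .$$

Letting $\varepsilon\to0$ gives $V_{t_0}\phi\le T_{t_0}\phi$. Proposition 6 gives the reverse inequality.

Now let $\phi\ge0$. Neither of the two infima in (10) exceeds $V_t\phi(x)$. Let $0\le c<T_t\phi(x)$. By Proposition 6, there is $\pi_k>0$ such that $\gamma_2(\{\phi>c\})\ge\pi_k$ on $\Theta_k(t,x)$. Hence

$$\|\phi\|_{\mathbb L^\infty(\gamma_2)}\ge c,\qquad \|\phi\|_{\mathbb L^q(\gamma_2)}\ge c\,\pi_k^{1/q}.$$

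This proves (10). ∎

### 4.5 The Running Maximum

We now consider the cost of [11]. We extend the flow by setting $T_t(\psi\wedge C):=(T_t\psi)\wedge C$ for $\psi\in\mathcal X$. For a representing system, this function equals $V_t(\psi\wedge C)$.

**Corollary 9.** *Let a system represent the flow as in Theorem 5.2, and let $h>0$ with $h\ge\ell$. Let $L$ be Lipschitz, with $0<L\le C$ and $L=C$ outside a compact set. Then*

$$W(x):=\inf_{u\in\mathcal U}\big\|(\omega,s)\mapsto e^{-hs}L(X^{x,u}_s(\omega))\big\|_{\mathbb L^\infty}$$

*is the smallest Lipschitz function such that $L\le W\le C$ and $T_tW\le e^{ht}W$ for all $t\ge0$.*

**Proof.** Right continuity of the paths gives $L\le W\le C$, and (6) gives $[W]_1\le[L]_1$. Conditioning on the past at time $t$, as in the proof of Proposition 2, gives $V_tW\le e^{ht}W$.

Let $W'$ be another function with these properties, and let $W'(x)<c<C$. Define $t_1$ by $ce^{ht_1}=C$, and put $\tau=t_1/n$. The set $\{W'<C\}$ is bounded. So the pasting in the proof of Proposition 2, repeated $n$ times, gives $u\in\mathcal U$ such that

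$$W'(X_{j\tau})\le ce^{hj\tau}\quad\text{a.s., for }j\le n .$$

For $s\in[(j-1)\tau,j\tau]$, conditioning gives $T_{j\tau-s}W'(X_s)\le ce^{hj\tau}$ almost surely. Therefore

$$e^{-hs}L(X_s)\le ce^{h\tau}+\sup_{\tau'\le\tau}\|T_{\tau'}W'-W'\|_0\qquad(s\le t_1).$$

For $s\ge t_1$ we have $e^{-hs}L\le c$. Letting $n\to\infty$ and $c\downarrow W'(x)$ gives $W(x)\le W'(x)$. ∎

## 5 Going Back to the Reference Model in Section 2

Throughout this section, Assumption 2.1 holds and $V_t$ is the value (3) of the model (5).

### 5.1 Viscosity Solution

Set

$$\bar c(r)=\max_{x\in\partial B_r}\max\big\{\kappa(x,B_r),\,-\kappa(x,\overline{\mathbb R^m\setminus B_r})\big\}.$$

This function is continuous and non-increasing. The following is [9, Definitions 2.1 and 2.2], written for $-w$. Our class of test functions contains the one used there.

**Definition 10.** A *test function* at $\hat z=(\hat t,\hat x)$, with $\hat t>0$, is a function $\varphi$ with the following properties. It is smooth for $t$ near $\hat t$ and $x\in\mathbb R^m$, and it is independent of $x$ outside a compact set. If $\nabla\varphi(\hat z)=0$, we also require

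$$|\varphi(t,x)-\varphi(\hat z)-\partial_t\varphi(\hat z)(t-\hat t)|\le F(|x-\hat x|)+o(|t-\hat t|),$$

where $F$ is smooth, $F(0)=F'(0)=0$, and $F'(r)\bar c(r)\to0$ as $r\to0$.

Let $w$ be continuous, and constant outside a compact set on bounded time intervals. It is a *viscosity subsolution* of (4) if, whenever $w-\varphi$ has a maximum at $\hat z$:

1. $\partial_t\varphi(\hat z)\le0$ if $\nabla\varphi(\hat z)=0$;
2. $\partial_t\varphi(\hat z)\le|\nabla\varphi(\hat z)|\,\kappa(\hat x,\{\varphi(\hat t,\cdot)\le\varphi(\hat z)\})$ if $\varphi(\hat z)$ is a regular value of $\varphi(\hat t,\cdot)$.

*Supersolutions* satisfy the reverse inequalities at minima. A *solution* is both a subsolution and a supersolution.

**Theorem 11.** *Under Assumption 2.1, the value $(V_t)$ of (5) is a geometric flow of rate $0$, and it satisfies (10). For every $\phi\in\mathcal X$ and $c\in\mathbb R$, the function*

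$$w(t,x)=\inf_{A\in\mathcal U}\ \operatorname{ess\,sup}\ (\phi\wedge c)\big(X_t^{x,A}\big)$$

*is a viscosity solution of (4) with initial datum $\phi\wedge c$.*

Whenever (4) has a comparison principle, $w$ is therefore its unique solution. This is the case for the fractional curvature ([9, Section 3], see also [12]) and for the local examples of Section 2.1 [14].

The proof compares the process with smooth moving sets, in the spirit of Barles and Souganidis [3].

**Lemma 12.** *Let $I$ be a compact interval containing $[0,t_0]$ in its interior. Let $\Psi\in C^1(I\times\mathbb R^m)$, with $\Psi(t,\cdot)$ bounded in $C^{2,1}(\mathbb R^m)$ uniformly in $t$. Suppose that $\{|\Psi|\le a\}$ is compact for some $a>0$, and that $\nabla\Psi\ne0$ on $\Sigma=\{\Psi=0\}$. Put $G_t=\{\Psi(t,\cdot)\le0\}$.*

1. *Suppose that the $G_t$ are bounded and $\partial_t\Psi>|\nabla\Psi|\,\kappa(x,G_t)$ on $\Sigma$. Then, from every $x_0\in G_{t_0}$, some control in $\mathcal U$ achieves $X_{t_0}\in G_0$ almost surely.*
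2. *Suppose that $\partial_t\Psi<|\nabla\Psi|\,\kappa(x,G_t)$ on $\Sigma$. Then, from every $x_0\notin G_{t_0}$, every control in $\mathcal U$ gives $\mathbb P(X_{t_0}\notin G_0)>0$.*

**Proof.** 2. Let $(t,x)\in\Sigma$ and $x+A\subset G_t$. Then $\nu_A(0)=\nabla\Psi/|\nabla\Psi|$ and $\kappa(0,A)\ge\kappa(x,G_t)$. So (8) holds for every $k$, and Lemma 4 applies.

1. Consider the collar $\{-2a\le\Psi\le0\}$ and the sets

$$S(t,x)=\{\Psi(t,\cdot)\le\Psi(t,x)\}-x .$$

Decrease $a$ so that, on the collar, these sets belong to a single $U_k$, depend continuously on $(t,x)$, and satisfy

$$\partial_t\Psi>|\nabla\Psi|\,\kappa(0,S(t,x)).$$

Extend $f(S(t,x))$ to a bounded continuous vector field $\Phi$ on $\mathbb R\times\mathbb R^m$. Along a solution of $\dot X_s=\Phi(t_0-s,X_s)$, the quantity $\Psi(t_0-s,X_s)$ has negative derivative in the collar.

Let $A_0$ be a ball with $0\in\partial A_0$, so small that $\Psi(t,\cdot)$ varies by at most $a/2$ on any translate of $A_0$. Choose $\sigma>0$ so that $\Psi$ varies by at most $a/2$ along any path of duration $\sigma$ that starts in $\{\Psi\le0\}$ and has speed at most $\|\Phi\|_0+|f(A_0)|$.

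The decision times are the jump times and the multiples of $\sigma$. At a decision time $s$ we distinguish two cases.

- If $\Psi(t_0-s,X_s)\in[-a,0]$, take a Borel selection of a solution of the differential equation starting from $(s,X_s)$. Solutions exist by Peano's theorem, and they form a compact set. Use the control $S$ along this solution. The process stays in the collar until the next decision time, and a jump does not increase $\Psi$.
- If $\Psi(t_0-s,X_s)<-a$, use $A_0$. Then $\Psi<0$ up to and including the next decision time.

In both cases the inequality $\Psi(t_0-s,X_s)\le0$ is preserved. ∎

**Proof of Theorem 11.** *The value is a geometric flow.* Define $\varrho(t)$ by

$$\int_0^{\varrho(t)}\frac{dr}{1+\bar c^{\,+}(r)}=t .$$

For $R>\varrho(t_0)$, the solution of $\dot r=-1-\bar c^{\,+}(r)$ with $r(0)=R$ is positive on a neighborhood of $[0,t_0]$. Let $\beta$ be smooth and non-decreasing, constant near $0$ and near infinity, and equal to the identity near the range of $r$.

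Apply Lemma 12.1 to $\Psi=\beta(|x-x_0|)-r(t)$, and Lemma 12.2 to $-\Psi$. Letting $R\downarrow\varrho(t_0)$, we obtain for every continuous $\psi$

$$\min_{B_{\varrho(t_0)}(x_0)}\psi\ \le\ V_{t_0}\psi(x_0)\ \le\ \max_{B_{\varrho(t_0)}(x_0)}\psi .\tag{16}$$

Together with (6), this shows that $(V_t)$ is a strongly continuous family on $\mathcal X$. By Proposition 2, it is a geometric flow. In particular, $w=V_t\phi\wedge c$ is continuous, equals $c$ outside a compact set on bounded time intervals, and satisfies

$$w(t,\cdot)=V_\tau\,w(t-\tau,\cdot).\tag{17}$$

Let $\varphi$ be a test function at $\hat z$, with $\varphi(\hat z)=w(\hat z)$.

*The case $\nabla\varphi(\hat z)=0$.* Since $F'(r)(1+\bar c^{\,+}(r))\to0$, we have $\max_{[0,\varrho(\tau)]}|F|=o(\tau)$. If $w\le\varphi$, then (16) and (17) give

$$w(\hat z)\le w(\hat z)-\tau\,\partial_t\varphi(\hat z)+o(\tau).$$

Hence $\partial_t\varphi(\hat z)\le0$. The case $w\ge\varphi$ is symmetric.

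*Subsolution at a regular value.* Let $w\le\varphi$ and $\psi=\varphi(\hat t,\cdot)-w(\hat z)$. The set $\{\psi<0\}$ lies in $\{w(\hat t,\cdot)<c\}$, so $\{\psi\le0\}$ is compact. Suppose that

$$\partial_t\varphi(\hat z)>|\nabla\psi(\hat x)|\,\kappa(\hat x,\{\psi\le0\}).$$

Let $\chi$ be smooth, zero at $\hat x$, positive elsewhere, and constant outside a ball. For small $\eta>0$, the same inequality holds for $\psi_\eta=\psi+\eta\chi$, by Assumption 2.1.3. Choose $b\in C_c^\infty(\mathbb R^m)$ with

$$b>|\nabla\psi_\eta|\,\kappa(\cdot,\{\psi_\eta\le0\})\ \text{ on }\{\psi_\eta=0\},\qquad b(\hat x)<\partial_t\varphi(\hat z).$$

Then $\Psi(t,x)=\psi_\eta(x)+(t-\hat t)\,b(x)$ satisfies the hypotheses of Lemma 12.1 for $t$ near $\hat t$.

There is $\varepsilon>0$ such that, for small $\tau$,

$$\eta\chi+\tau\big(\partial_t\varphi(\hat t,\cdot)-b\big)\ge2\varepsilon\tau\qquad\text{on }\mathbb R^m .$$

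Indeed, the second term takes care of a neighborhood of $\hat x$, and the first one dominates elsewhere. By Taylor's formula in $t$,

$$w(\hat t-\tau,\cdot)\le w(\hat z)+\Psi(\hat t-\tau,\cdot)-\varepsilon\tau .$$

Since $\Psi(\hat z)=0$, Lemma 12.1 and (17) give $w(\hat z)\le w(\hat z)-\varepsilon\tau$, a contradiction.

*Supersolution at a regular value.* Let $w\ge\varphi$, and suppose that the opposite strict inequality holds. Take $\psi_\eta=\psi-\eta\chi$ and reverse both conditions on $b$. The same computation gives

$$w(\hat t-\tau,\cdot)\ge w(\hat z)+\Psi(\hat t-\tau,\cdot)+\varepsilon\tau .$$

For small $\tau$, Lemma 12.2 applies to $\Psi+\varepsilon\tau/2$, which is positive at $\hat z$. With (17) we get $w(\hat z)\ge w(\hat z)+\varepsilon\tau/2$, a contradiction.

*Formula (10).* By the proof of Theorem 5, it suffices to check (13) with $T=V$. Let $A=\{\chi\le0\}\in U_k$ and $\varepsilon>0$. Choose $b\in C_c^\infty(\mathbb R^m)$ with

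$$b>|\nabla\chi|\,\kappa(\cdot,A)\ \text{ on }\partial A,\qquad b(0)<|\nabla\chi(0)|\,\big(\kappa(0,A)+\varepsilon\big).$$

For small $\tau$, the function $\chi+\tau b$ is negative at the point $-\tau(\kappa(0,A)+\varepsilon)\nu_A(0)$. By Lemma 12.1 applied to $\Psi=\chi+tb$, the function $V_\tau d_A$ vanishes at this point. Hence $V_\tau d_A(-\tau f(A))\le\varepsilon\tau$. By translation invariance, this is (13). ∎

### 5.2 Limits of the Results

**One compact control set is not enough.** Suppose that $f$ is bounded. With positive probability no jump occurs before time $t$, so sublevel sets cannot advance faster than $\|f\|_0$. This excludes mean curvature motion for $m\ge2$, which closes a spherical hole of radius $r$ in a time of order $r^2$.

**Each control must stay in one $U_k$.** Let $\kappa$ be rotation invariant, and drop this requirement in (5). After the $j$-th jump, the controller could use balls of radius $2^{-j}\varepsilon$, alternating rapidly between $A$ and $-A$ to cancel the drift. The process would stay within $O(\varepsilon)$ of its starting point, and no set would shrink.

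**Other restrictions.** The control spaces are infinite-dimensional, and we do not claim that the infimum in (3) is attained. We have only treated compact sublevel sets.

## 6 Appendix

### 6.1 Proof of Proposition 2

Property (G2) is clear. Property (G3) holds because a continuous non-decreasing function commutes with essential suprema and with infima. Property (G4) follows from (6). It remains to prove (G1).

Let $u\in\mathcal U_k$ satisfy $\phi(X_{t+s})\le c$ almost surely. The restriction of $N$ to $(t,\infty)$ is independent of the past. So, for almost every history up to time $t$, the shifted control belongs to $\mathcal U_k$ and leads from $X_t$ to $\{\phi\le c\}$ almost surely. Thus $V_s\phi(X_t)\le c$ almost surely, and $V_tV_s\phi\le V_{t+s}\phi$.

Conversely, let $u\in\mathcal U$ satisfy $V_s\phi(X_t)\le c$ almost surely. Take a finite $\varepsilon$-net $(x_i)$ in the compact set $\{V_s\phi\le c\}$. Choose controls $u^i\in\mathcal U$ with $\phi(X^{x_i,u^i}_s)\le c+\varepsilon$ almost surely. After time $t$, use the shift of $u^i$, where $i$ is the first index with $|X_t-x_i|\le\varepsilon$. Only finitely many controls are involved, so the pasted control belongs to $\mathcal U$. By (6),

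$$\phi(X_{t+s})\le c+\varepsilon+\varepsilon e^{\ell s}[\phi]_1\quad\text{a.s.}$$

Hence $V_{t+s}\phi\le V_tV_s\phi$. ∎

### 6.2 Proof of Lemma 3

1. By (G3), $T_t$ commutes with the addition of constants. Together with (G2), this gives the contraction property. Then (G1) gives $\|T_{t+s}\phi-T_t\phi\|_0\le\|T_s\phi-\phi\|_0$. Strong continuity and (G4) yield the remaining assertions.

2. Property (G3) with $\theta(r)=r^+$ gives $T_td_A\ge0$. If $\phi\le c$ on $A$, then $\phi\le c+[\phi]_1d_A$, and we apply (G2) and (G3). If $\phi\le c+\mu d_A^2$, then $\phi\le\theta\circ d_A$ for
$$\theta(r)=c+\min\{\mu(r^+)^2,\ [\phi]_1r^+\}.$$
This function is admissible in (G3).

3. Property (G3) with $\theta(r)=\max\{r,\min\phi\}$ gives $T_t\phi\ge\min\phi$. So $E\ne\emptyset$. Since $\phi\in\mathcal X$, for every $\varepsilon>0$ there is $M>0$ with $d_E\le\varepsilon+M(\phi-c)^+$. Therefore $T_td_E(x)\le\varepsilon$.

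4. We have $d_K\le(d_A-r)^+$, and hence $T_td_K\le(T_td_A-r)^+$. We conclude by (G4). ∎
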